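# Planning in General-Sum Stochastic Games: Markov Play versus Kept Promises

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator calls are needed to play an $\varepsilon$-Nash equilibrium of a general-sum stochastic game with an arbitrarily large state space. The sparse sampling algorithm of Kearns, Mansour and Singh (2000) needs about $\varepsilon^{-2H}$ calls per move at horizon $H$, and superpolynomially many in $1/\varepsilon$ under discounting. The multilevel methods that improve on these rates for a single agent require values that are Lipschitz in the payoffs, whereas equilibrium values are discontinuous. We give a planner that makes $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ calls at every fixed horizon, which is optimal up to the logarithms. Under discounting it makes polynomially many calls, with an exponent that is asymptotically optimal as the number of actions grows. The planner promises the players certain continuation payoffs and adjusts its later play so as to deliver them. A lower bound shows that its use of memory is necessary: among Markov planners, sparse sampling has the optimal rate.

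## 1 Introduction

Stochastic games [20] are the standard model of sequential decision making with several self-interested agents. At each step the players choose actions simultaneously, collect rewards, and move to a random new state. The state space is often too large to enumerate, but a simulator is available. A *planner* then calls the simulator at the current state and tells the players what to do there. We want the number of calls to be independent of the number of states.

Kearns, Mansour and Singh [13] showed that this is possible. Their algorithm samples a look-ahead tree with about $\varepsilon^{-2}$ children per action, and computes an equilibrium at each node from the leaves upwards. Its cost at horizon $H$ is about $\varepsilon^{-2H}$. In a discounted game the effective horizon grows like $\log(1/\varepsilon)$, so the cost is superpolynomial. To our knowledge, these have remained the best bounds for general-sum games without structural assumptions.

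For a single agent, multilevel Monte Carlo does much better [2, 22]. Let $v_l(s')$ be an estimate of the value of a successor $s'$ at accuracy level $l$, with $v_0=0$. Then

$$\mathbb E[v_L(s')]=\sum_{l=1}^{L}\mathbb E\big[v_l(s')-v_{l-1}(s')\big].\tag{1}$$

The expensive increments are small, so few samples of them are needed. In a general-sum game they are not small. A slightly more accurate computation may change the action of a nearly indifferent player, and hence change another player's payoff by a constant.

We show that (1) is useful nonetheless. From a few samples of an increment we cannot learn its mean. We can, however, name a vector that is *exactly* its mean after a small fraction of the increments has been cancelled. The planner promises this vector. Later it cancels increments by using less accurate plans at a small fraction of the successor states.

**Contributions.** We determine the cost of planning with and without memory. For games with at most $K\ge4$ joint actions and $\varepsilon\to0$, the optimal numbers of calls per move are as follows.

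| | Fixed horizon $H$ | Discount factor $\gamma<1$ |
|---|---|---|
| Markov planners | $\Theta(\varepsilon^{-2H})$ | $\exp\Big((1+o(1))\frac{\log^2(1/\varepsilon)}{\log(1/\gamma)}\Big)$ |
| All planners | $\widetilde\Theta(\varepsilon^{-2})$ | polynomial in $1/\varepsilon$ |

The exponent of the polynomial is asymptotic to $\log K/\log(1/\gamma)$ as $K\to\infty$, which is what a single agent already needs. The Markov lower bounds hold for two players who take turns choosing between two actions.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $y_+=\max\{y,0\}$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line, and $\widetilde\Theta$ hides powers of $\log(1/\varepsilon)$.

## 2 Related works

Sparse sampling was introduced for Markov decision processes in [12], together with a lower bound exponential in the horizon. It was adapted to general-sum games in [13], the work closest to ours. Later planners obtained problem-dependent bounds [8], and polynomial bounds for entropy-regularized problems and zero-sum games [7].

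Multilevel Monte Carlo [6, 10] gives polynomial cost for discounted single-agent problems [2]; see also [23] for upper and lower bounds. It also gives nearly the rate $\varepsilon^{-2}$ for nested expectations of fixed depth [21, 22]. These methods rely on a Lipschitz map from continuation values to current values. We use the decomposition (1) from this literature, but assume no continuity.

With finitely many states, nonstationary Markov coarse correlated equilibria can be learned from a number of samples polynomial in the number of states and the horizon [4, 15]. Stationary ones are computationally hard to find [4]. Our separation is information-theoretic, and it applies to nonstationary Markov play.

Describing equilibria through promised continuation payoffs goes back to Abreu, Pearce and Stacchetti [1], and has been used to solve known stochastic games [18]. Those methods work with entire sets of equilibrium payoffs, which we never compute.

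Three ingredients of our proofs have further precedents. The estimator of Section 5 combines the Helly argument behind the centerpoint theorem [19] with trimming in every direction, as in [14, 17]. Placing the real input among simulated replicas, so that an identity holds exactly in expectation, is a device from mechanism design [9]. The lower bound uses an adaptive version of information contraction on broadcast trees [5], which is related to composition results for gap majority [3].

## 3 Planning setting

A game has $n$ players, each with at least two actions. The set $\mathcal A$ of joint actions has size $K$, so $n\le\log_2K$. The state space is finite but arbitrarily large, and play starts at $s_1$. Playing $a\in\mathcal A$ at state $s$ produces a reward vector $r\in[0,1]^n$ and a state $s'$, drawn from $P(\cdot\mid s,a)$. A *call* to the simulator returns an independent draw from $P(\cdot\mid s,a)$, for any pair $(s,a)$.

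Player $i$ maximizes $\mathbb E\sum_{t=1}^H\gamma^{t-1}r_{t,i}$. Either $H<\infty$ and $\gamma\in(0,1]$, or $H=\infty$ and $\gamma<1$, which is the *discounted* case. All returns lie in $[0,R]$, where $R=\sum_{t=1}^H\gamma^{t-1}$.

At step $t$ a planner observes $s_t$ and the previous joint action, makes some calls, and announces a mixed action for each player. An obedient player draws an action from the announced distribution, independently of the others. As in [13], the players share one copy of the randomized planner. Everything it has computed so far is public.

An **$\varepsilon$-planner**, for $\varepsilon\in(0,1]$, is one for which obedience is an $\varepsilon$-Nash equilibrium in every game. That is, no single player can gain more than $\varepsilon$ in expectation from $s_1$, even knowing $P$ and using the whole history.

The **cost** of a planner is the largest number of calls it makes in any one step. A planner is **Markov** if its announcement is computed from $(t,s_t)$ alone, using fresh calls and fresh randomness. We write $N^*(\varepsilon)$ for the least cost of an $\varepsilon$-planner for games with at most $K$ joint actions, and $N^*_{\mathrm M}(\varepsilon)$ for the least cost of a Markov one.

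**Fact 1.** *Let $\gamma<1$ and $H_\varepsilon=\big\lceil\log\frac{2}{\varepsilon(1-\gamma)}/\log\frac1\gamma\big\rceil$. An $\varepsilon/2$-planner for horizon $H_\varepsilon$, followed by arbitrary play, is an $\varepsilon$-planner for the discounted game.*

Indeed, the later steps contribute between $0$ and $\varepsilon/2$ to every return. We therefore describe all algorithms for finite $H$.

## 4 Main obstacle and lower bound

We begin with an example that shows both the difficulty and how memory helps.

**Example 1.** At the second step, player 2 chooses a sign. He gains a small amount $g$ by matching the hidden type of the state, which takes about $g^{-2}$ calls to learn. Player 1 receives $1$ if the chosen sign is $+1$, and $0$ otherwise. At the first step, the two actions of player 1 give the type mean $g$ and mean $-g$, in an unknown order.

Suppose that $\varepsilon$ is a small constant times $g$. Under Markov play, player 2 must usually match the type. The planner must then find the better action for player 1, and the natural way is to solve $g^{-2}$ successor states at a total cost of $g^{-4}$.

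A planner with memory can instead prescribe a fixed action to player 1. If she disobeys, it tells player 2, with probability $3g$, to choose $-1$ whatever the type. Obedience is now optimal for her, and the planner never needs to learn the order.

Repeating the example over $H$ steps gives the lower bound. All proofs are in the appendix.

**Theorem 1.** *Let $g_t=24\varepsilon\gamma^{-t}$, and let $H\ge1$ be an integer with $g_H\le1/8$. Every Markov $\varepsilon$-planner for games with two players, two actions each, and horizon at least $H$ has cost at least*

$$\frac12\prod_{t=1}^H\frac1{3g_t^2}.$$

The proof shows that the first action of *every* Markov $\varepsilon$-equilibrium reveals a bit that is hard to learn. Only one player's action matters at each state, and the deviations we use need no access to the announcements. The bound therefore also applies to Markov coarse correlated equilibria.

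**Corollary 1.** *Let $K\ge4$ and $\varepsilon\to0$. At a fixed horizon $H$ we have $N^*_{\mathrm M}(\varepsilon)=\Omega(\varepsilon^{-2H})$ and $N^*(\varepsilon)=\Omega(\varepsilon^{-2})$. In the discounted case,*

$$\log N^*_{\mathrm M}(\varepsilon)\ge(1-o(1))\frac{\log^2(1/\varepsilon)}{\log(1/\gamma)},\qquad \log N^*(\varepsilon)\ge(1-o(1))\frac{\log K\,\log(1/\varepsilon)}{\log(1/\gamma)}.$$

## 5 Estimation of continuation payoffs

The punishment in Example 1 is specific to that game. In general we need a way to choose, from few samples, a promise that can be kept.

For probability measures on $\mathbb R^n$, let

$$d(\nu,\nu')=\sup_{B}|\nu(B)-\nu'(B)|,$$

where $B$ ranges over open halfspaces. These have VC dimension $n+1$. By uniform convergence [16], there is an absolute constant $C_0\ge2$ such that the empirical measure $\hat\nu$ of

$$m(c,\beta)=\big\lceil C_0\,(n+\log(1/\beta))/c^2\big\rceil$$

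independent draws from any $\nu$ satisfies

$$\mathbb P\big[d(\hat\nu,\nu)>c/3\big]\le\beta.\tag{2}$$

**Theorem 2.** *Let $\nu$ be a finitely supported probability measure on $\mathbb R^n$, and let $c>0$. There is a point $\zeta\in\mathbb R^n$ with the following property. For every finitely supported probability measure $\nu'$ with $d(\nu,\nu')\le c$, there is a function $\phi:\mathbb R^n\to[0,1]$ such that*

$$\int\phi(y)\,y\,d\nu'(y)=\zeta\qquad\text{and}\qquad\int(1-\phi)\,d\nu'\le(n+2)c.$$

We call such a point a **$c$-centre** of $\nu$. The first identity is exact, however large the vectors are. Sampling error affects only the mass that must be discarded.

We now use centres to build plans of increasing accuracy. Fix $\xi\in(0,1]$ and put

$$D=4n+11,\qquad\Lambda=4D,\qquad\delta_l=R\Lambda^{-l}.$$

A plan of *level* $L$ aims at accuracy $\delta_L$. It is built from successor plans of levels $0,\dots,L+1$, using the tolerances

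$$c_l=\frac{\xi}{8D}\,\Lambda^{-(1+\xi/4)(L+1-l)},\qquad 0\le l\le L+1.$$

We suppress the dependence of $c_l$ on $L$. Since $\Lambda\ge e^4$ and $1-e^{-\xi}\ge\xi/2$,

$$Dc_{l-1}\le\frac{c_l}4,\qquad\sum_{l=1}^{L+1}Dc_l\,\delta_{l-1}\le\frac{\xi\delta_L}{8}\sum_{k\ge0}e^{-\xi k}\le\frac{\delta_L}4.\tag{3}$$

---

**Algorithm 1:** $\mathrm{Propose}(t,s,L,\beta)$

1. If $L=0$ or $t=H+1$, return the *null plan*. Its value is $0$, and it prescribes a fixed joint action for the rest of the game.
2. For each $a\in\mathcal A$:
   - Let $\hat r_a$ be the mean of $\lceil72\,\delta_L^{-2}\log(4nK/\beta)\rceil$ rewards sampled at $(s,a)$.
   - For $l\in[L+1]$, let $\nu_{a,l}$ be the law of the following *increment*. Draw a successor $s'$ of $(s,a)$. Independently compute $\pi_j=\mathrm{Propose}(t+1,s',j,c_j/4)$ for $j=l-1$ and $j=l$. Output $v(\pi_l)-v(\pi_{l-1})$.
   - Let $\hat\nu_{a,l}$ be the empirical measure of $m(c_l,\,2^{l-L-3}\beta/K)$ independent increments, and let $\zeta_{a,l}$ be a $4c_l$-centre of it.
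   - Let $z_a$ be $\hat r_a+\gamma\sum_{l=1}^{L+1}\zeta_{a,l}$, with each coordinate clipped to $[0,R]$.
3. Let $x$ be a $\delta_L/4$-Nash equilibrium of the one-shot game with payoff vectors $(z_a)$.
4. Return the plan $\pi=(t,s,L,x,\hat r,\hat\nu,\zeta)$, with *value* $v(\pi)=\sum_ax(a)z_a$.

---

Centres and equilibria are chosen by fixed measurable rules. Values lie in $[0,R]^n$, so taking $\nu'=\nu$ in Theorem 2 gives $\|\zeta_{a,l}\|_\infty\le R$. The laws $\nu_{a,l}$ do not depend on $\beta$.

For two non-null plans with the same $(t,s,L)$, define

$$\mathrm{dis}(\pi,\pi')=\max_{a,l}\ \max\Big\{\frac{4\|\hat r_a-\hat r'_a\|_\infty}{\delta_L},\ \frac{d(\hat\nu_{a,l},\hat\nu'_{a,l})}{c_l}\Big\}.$$

Define $\mathrm{dis}(\pi)$ in the same way, with the true mean rewards $\bar r_a$ and the true laws $\nu_{a,l}$ in place of the data of $\pi'$. Both quantities are $0$ for null plans. A plan is **sound** if $\mathrm{dis}(\pi)\le1$.

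**Lemma 1.** *With probability at least $1-\beta$, the output of $\mathrm{Propose}(t,s,L,\beta)$ satisfies $\mathrm{dis}(\pi)\le1/3$. The number of calls is at most*

$$Q^{H+1-t}\Lambda^{(2+\xi)L}\log(e/\beta),\qquad\text{where }Q=C(n/\xi)^6K\log(2K).$$

Soundness concerns only the plan's own samples. It does not require the successor plans behind them to be sound. The recursion can therefore run at low confidence, which keeps $Q$ free of $\log(1/\varepsilon)$. This is essential for a polynomial bound in the discounted case.

## 6 Equilibrium computation

We present two planners. As a warm-up we analyze sparse sampling [13], with sample sizes chosen to match Theorem 1.

At $(t,s)$, sparse sampling draws

$$m_t=\big\lceil2H^2R^2\gamma^{2(t-1)}\log(2nK)/\varepsilon^2\big\rceil$$

outcomes $(r,s')$ for each $a$. It runs itself independently at each $(t+1,s')$ to obtain a value $\hat v$, with $\hat v=0$ at step $H+1$, and lets $\hat z_a$ be the average of $r+\gamma\hat v$. It returns a Nash equilibrium $x$ of $(\hat z_a)$ and the value $\sum_ax(a)\hat z_a$. The planner runs this procedure afresh at each step and announces $x$.

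**Theorem 3** (essentially [13]). *Sparse sampling is a Markov $\varepsilon$-planner of cost at most $2\prod_{t=1}^H(Km_t)$.*

### 6.1 Towards an optimal planner

Our second planner remembers its current plan. Let $L_1$ be the least integer with $\delta_{L_1}\le\varepsilon/4$, and set

$$\bar L=L_1+H,\qquad\alpha=\min\Big\{\frac{\varepsilon}{54RH\bar L^2},\ \frac{\xi\Lambda^{-2\bar L}}{32D}\Big\}.$$

The planner starts with $\mathrm{Propose}(1,s_1,L_1,\alpha)$. At each step it announces the profile $x$ of its current plan. After observing the joint action and the new state, it replaces the plan using Algorithm 2. A null plan is kept to the end.

The level rises by at most one per step. Thus a plan used at step $t$ has $L\le L_1+t-1$, and all its tolerances satisfy $\alpha\le c_l/4$.

Before a successor plan $\pi$ is used, it is **audited**. The audit computes an independent plan $\pi'$ with the same $(t,s,L)$ and with $\beta=\alpha$. The plan passes if $\mathrm{dis}(\pi,\pi')\le2/3$. Lemma 1 and the triangle inequality give two properties:

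- **(A1)** A plan drawn from $\mathrm{Propose}(t,s,L,\beta)$ fails with probability at most $\beta+\alpha$.
- **(A2)** An unsound plan passes with probability at most $\alpha$.

---

**Algorithm 2:** $\mathrm{Renew}(\pi,a,s')$, for a plan $\pi$ of level $L$ at $(t,s)$

1. Put $M_l=m(c_l,\alpha)$, so that $M_1\ge\dots\ge M_{L+1}$. Set $s^1=s'$ and draw independent successors $s^2,\dots,s^{M_1}$ of $(s,a)$. Every index $j$ starts *active*, with the null plan $\pi^j_0$.
2. For each stage $l=1,\dots,L+1$:
   - **(a)** For every $j\le M_l$, active or not, compute $\pi^j_l=\mathrm{Propose}(t+1,s^j,l,c_l/4)$ and $\Delta^j_l=v(\pi^j_l)-v(\pi^j_{l-1})$. Audit $\pi_l^j$, and deactivate $j$ if it fails.
   - **(b)** Let $Y^j=\Delta^j_l$ if $j$ is active, and $Y^j=0$ otherwise. Among the vectors $\phi\in[0,1]^{M_l}$ satisfying
   $$\frac1{M_l}\sum_j\phi_jY^j=\zeta_{a,l},\qquad\frac1{M_l}\sum_j(1-\phi_j)\le4(n+2)c_l,\tag{4}$$
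   take the one closest to $(1,\dots,1)$ in Euclidean norm. If there is none, take $\phi=0$.
   - **(c)** Deactivate each $j\le M_l$ independently with probability $1-\phi_j$.
3. Return $\pi^1_{l^*}$, where $l^*$ is the last stage at whose end index $1$ is active, or $0$ if there is none.

---

Equation (4) keeps the promise on average over a group of states. The real state is treated exactly like the others, so the promise is also kept in expectation for the real state. An index deactivated at stage $l$ falls back on a plan of accuracy $\delta_{l-1}$, and (3) bounds the total price of these fallbacks.

**Theorem 4.** *For every $\xi\in(0,1]$, the planner above is an $\varepsilon$-planner of cost at most*

$$\big(K\log(2K)\big)^H\,(Cn/\xi)^{6H+5}\;\varepsilon^{-2-\xi}\log^2(e/\varepsilon).$$

Together with the lower bounds, the two planners give the table in the introduction.

**Corollary 2.** *Let $K\ge4$ and $\varepsilon\to0$.*

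*(i) At a fixed horizon $H$, we have $N^*_{\mathrm M}(\varepsilon)=\Theta(\varepsilon^{-2H})$, while*

$$\Omega(\varepsilon^{-2})\le N^*(\varepsilon)\le O\big(\varepsilon^{-2}\log^{6H+7}(1/\varepsilon)\big).$$

*(ii) In the discounted case, we have $\log N^*_{\mathrm M}(\varepsilon)=(1+o(1))\log^2(1/\varepsilon)/\log(1/\gamma)$, while*

$$\frac{\log K}{\log(1/\gamma)}-o(1)\ \le\ \frac{\log N^*(\varepsilon)}{\log(1/\varepsilon)}\ \le\ 3+\frac{\log K+C\log\log K}{\log(1/\gamma)}+o(1).$$

## 7 Conclusions and open questions

A planner with memory can play a general-sum stochastic game at nearly the Monte Carlo rate at every fixed horizon, and at polynomial cost under discounting. A Markov planner cannot improve on the rate of sparse sampling.

Several questions remain. We have not determined the power of the logarithm in Corollary 2(i), or the lower-order terms of the exponent in (ii). Our guarantee holds from the initial state. The planner occasionally uses coarse plans, so we do not claim approximate subgame perfection. Finally, like sparse sampling, the planner is a source of public randomness, and we do not know whether this can be avoided.

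## A Proofs for Section 4

### A.1 Proof of Theorem 1

Suppose a Markov $\varepsilon$-planner has cost at most $N$, where $N\ge1$. Put $S=96N^2$.

**The game.** The states form layers $1,\dots,H$, followed by an absorbing state with zero rewards. Each state $s$ in a layer has a type $\theta(s)\in\{\pm1\}$. Layer 1 is $\{s_1\}$. Every other layer has $S$ states, exactly half of each type.

Player 1 moves in odd layers and player 2 in even layers. Only the mover's action $a_t\in\{\pm1\}$ matters. Write $\theta_t=\theta(s_t)$.

- After step $t$, a sign $\theta_{t+1}$ with mean $g_ta_t\theta_t$ is drawn. If $t<H$, the next state is uniform among the states of that type in layer $t+1$.
- At each step $2\le t\le H$, the non-mover receives $(1+a_t)/2$.
- At step $H$, the mover receives $\gamma(1+\theta_{H+1})/2$.

All other rewards are zero. With the convention $a_{H+1}=\theta_{H+1}$, a player's return is the sum of $\gamma^t(1+a_{t+1})/2$ over the steps $t\le H$ at which that player moves.

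**Lemma 2.** *For every assignment of types, obedient play satisfies $\mathbb P[a_1=\theta_1]\ge15/16$.*

*Proof.* Let $2\le k\le H$. Given $\theta_k$, the state $s_k$ is uniform within its type, whatever happened earlier. Since the planner is Markov, an obedient mover satisfies

$$\mathbb E[a_k\mid\theta_k]=b_k+w_k\theta_k$$

for constants $b_k,w_k\in[-1,1]$ that do not depend on earlier play. This also holds for $k=H+1$, with $b_{H+1}=0$ and $w_{H+1}=1$.

Put $y_k=\mathbb E[a_k\theta_k]$. Since $\mathbb E\theta_{k+1}=g_ky_k$,

$$\mathbb Ea_{k+1}=b_{k+1}+w_{k+1}g_ky_k,\qquad y_{k+1}=w_{k+1}+b_{k+1}g_ky_k.\tag{5}$$

Assume $w_{t+1}\ge3/4$. Let the mover at step $t$ deviate by playing $a_t=\theta_t$, and obey at all other steps. This raises $y_t$ to $1$. By (5), it changes each later $y_k$ by at most $8^{-(k-t)}(1-y_t)$.

The deviator's affected rewards correspond to $k=t,t+2,\dots$, and $\gamma^kg_k=24\varepsilon$. The gain is therefore at least

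$$12\varepsilon(1-y_t)\Big(\frac34-\sum_{j\ge1}64^{-j}\Big)\ge8\varepsilon(1-y_t).$$

The gain is at most $\varepsilon$, so $y_t\ge7/8$. If $t\ge2$, then (5) gives $w_t\ge y_t-g_{t-1}\ge3/4$. Backward induction from $t=H$ yields $y_1\ge7/8$. ∎

**Broadcast trees.** An $(H+1)$-tree with sign $\theta$ is a single leaf holding $\theta$. For $t\le H$, a $t$-tree with sign $\theta$ has $2N$ children. Each child $u$ has a known label $a_u\in\{\pm1\}$, with $N$ children for each label. The children are independent $(t+1)$-trees whose signs have means $g_ta_u\theta$. Put $\kappa_t=\prod_{k=t}^H(3g_k^2)$.

**Lemma 3.** *Suppose a deterministic algorithm adaptively reads $T$ leaves of a $t$-tree with a uniformly random sign, where $T$ may depend on what it reads. Let $X$ be the posterior mean of the sign. Then $\mathbb EX^2\le\kappa_t\,\mathbb ET$.*

*Proof.* For $t=H+1$ we have $X^2=1$ if the leaf is read, and $X=0$ otherwise. Let $t\le H$ and write $g=g_t$.

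Fix a transcript. Let $p_u(\sigma)$ be the probability that a $(t+1)$-tree with sign $\sigma$ has the recorded values at the recorded positions under child $u$. Let $T_u$ be the number of those positions, and put

$$X_u=\frac{p_u(1)-p_u(-1)}{p_u(1)+p_u(-1)}.$$

Let $P_\theta$ be the law of the transcript when the root has sign $\theta$. Let $P_0$ be its law when all children have independent uniform signs. Let $P^u_\theta$ be its law when only the sign of $u$ is made uniform. Since the children are independent,

$$\frac{dP_\theta}{dP_0}=\prod_u(1+\theta ga_uX_u),\qquad\frac{dP_\theta}{dP^u_\theta}=1+\theta ga_uX_u.$$

Under $P_\theta^u$, condition on the contents of all other subtrees. What remains is a deterministic algorithm on the subtree of $u$, whose sign is uniform and has posterior mean $X_u$. Hence $\mathbb E^u_\theta X_u=0$. By induction and the second density formula,

$$\mathbb E^u_\theta X_u^2\le\kappa_{t+1}\mathbb E^u_\theta T_u\le\frac{\kappa_{t+1}}{1-g}\,\mathbb E_\theta T_u.$$

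Using $\log(1+y)\le y$, we obtain

$$\mathrm{KL}(P_\theta\|P_0)\le\sum_u\mathbb E_\theta[\theta ga_uX_u]=g^2\sum_u\mathbb E^u_\theta X_u^2\le\frac{g^2\kappa_{t+1}}{1-g}\,\mathbb E_\theta T.$$

The mutual information between the root sign and the transcript is at most $\frac12\sum_\theta\mathrm{KL}(P_\theta\|P_0)$. By Pinsker's inequality it is at least $\frac12\mathbb EX^2$. The claim follows from $2/(1-g)\le3$. ∎

**From the game to the tree.** Choose $\theta_1$ uniformly, and choose a uniformly random balanced assignment of types in each other layer, independently. By Lemma 2, the first step of the planner gives a guess of $\theta_1$ that uses $N$ calls and is correct with probability at least $15/16$.

Call a state *known* once it has been queried or returned. At most $2N$ states in a layer become known. Given the history and the types of the known states, the other types form a uniformly random balanced completion. Consequently:

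- The type of a newly queried state is within total variation $N/(S-2N)\le2N/S$ of a uniform sign.
- Given its type, a returned state is already known with probability at most $4N/S$. Otherwise its name is uniform among the unknown names in its layer.

Consider the ideal process in which newly queried states have independent uniform types, and every returned state in a layer has a fresh uniform name. Coupling call by call, it differs from the real process with probability at most $6N^2/S=1/16$.

The ideal process can be simulated by reading at most $N$ leaves of a $1$-tree with sign $\theta_1$. A call at $s_1$, or at one of its sampled descendants, selects an unused child whose label is the mover's action. In layer $H$ the call also reads that leaf. The names, and all other calls, can be generated independently of the tree.

We thus have an algorithm on the tree that is correct with probability at least $7/8$. Fixing its coins and applying Lemma 3 gives

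$$\tfrac78\le\tfrac12+\tfrac12\mathbb E|X|\le\tfrac12+\tfrac12\sqrt{\kappa_1N}.$$

Hence $N\ge9/(16\kappa_1)\ge1/(2\kappa_1)$. ∎

### A.2 Proof of Corollary 1

The Markov bound at fixed horizon is immediate. With one layer, the proof of Theorem 1 does not use the Markov property, which gives $N^*(\varepsilon)=\Omega(\varepsilon^{-2})$.

In the discounted case, take $H=\lfloor\log(1/(192\varepsilon))/\log(1/\gamma)\rfloor$. Theorem 1 gives

$$\log N^*_{\mathrm M}\ge2H\log\tfrac1\varepsilon-H(H+1)\log\tfrac1\gamma-O(H)=(1-o(1))\frac{\log^2(1/\varepsilon)}{\log(1/\gamma)}.$$

The last bound follows the argument of [12]. Let $h$ be the largest integer with $\gamma^{h-1}\ge2\varepsilon$. Consider one player in a deterministic $K$-ary tree with $h$ steps. One uniformly random final state-action pair pays $1$, and all other rewards are zero.

An $\varepsilon$-planner must collect the reward with probability at least $1/2$. By step $h$ it has queried or played at most $hN+1$ final pairs. Thus $hN+1\ge K^h/2$, which gives the claim. ∎

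## B Proofs for Section 5

### B.1 Proof of Theorem 2

For $\mu\in\mathbb R^n$ and $b\ge0$, define

$$T_b(\nu,\mu)=\int_0^\infty\big(\nu\{y:\langle\mu,y\rangle>\tau\}-b\big)_+\,d\tau.$$

Say that $\phi:\mathbb R^n\to[0,1]$ *discards* the mass $\int(1-\phi)\,d\nu$. If $\phi$ discards at most $b$, integration over level sets gives

$$\int\phi(y)\langle\mu,y\rangle_+\,d\nu\ge T_b(\nu,\mu).\tag{6}$$

Equality is attained as follows. Discard mass in decreasing order of $\langle\mu,y\rangle$, and stop when mass $b$ is gone or no point with $\langle\mu,y\rangle>0$ remains. Call this the *greedy function* for $(\nu,\mu,b)$. It equals $1$ wherever $\langle\mu,y\rangle\le0$.

Let $U$ be a closed cube centred at the origin that contains the support of $\nu$. For each $\mu$, consider the compact convex set

$$U_\mu=\big\{\zeta\in U:\ \langle\mu,\zeta\rangle\le T_c(\nu,\mu)-T_{(n+1)c}(\nu,-\mu)\big\}.$$

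Take any $\mu_0,\dots,\mu_n$. Let $\phi_j$ be the greedy function for $(\nu,\mu_j,c)$, and let $\phi=\min_j\phi_j$. Then $\phi$ discards at most $(n+1)c$. The point $\zeta=\int\phi(y)\,y\,d\nu$ lies in $U$, and for every $j$,

$$\langle\mu_j,\zeta\rangle=\int\phi\,\langle\mu_j,y\rangle_+\,d\nu-\int\phi\,\langle-\mu_j,y\rangle_+\,d\nu\le T_c(\nu,\mu_j)-T_{(n+1)c}(\nu,-\mu_j).$$

Here we used $\phi\le\phi_j$ for the first integral and (6) for the second. So any $n+1$ of the sets $U_\mu$ have a common point. By Helly's theorem for compact convex subsets of $\mathbb R^n$, some $\zeta$ belongs to all of them.

Now let $d(\nu,\nu')\le c$. Comparing the integrands gives

$$T_c(\nu,\mu)\le T_0(\nu',\mu),\qquad T_{(n+1)c}(\nu,-\mu)\ge T_{(n+2)c}(\nu',-\mu).$$

Therefore, for every $\mu$,

$$\langle\mu,\zeta\rangle\le T_0(\nu',\mu)-T_{(n+2)c}(\nu',-\mu).\tag{7}$$

Let $Z$ be the set of all points $\int\phi(y)\,y\,d\nu'$ for which $\phi$ discards at most $(n+2)c$ under $\nu'$. This set is compact and convex. The greedy function for $(\nu',-\mu,(n+2)c)$ gives a point $z\in Z$ for which $\langle\mu,z\rangle$ equals the right side of (7). Hence no hyperplane strictly separates $\zeta$ from $Z$, and $\zeta\in Z$. ∎

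### B.2 Proof of Lemma 1

By Hoeffding's inequality, with probability at least $1-\beta/2$ we have $\|\hat r_a-\bar r_a\|_\infty\le\delta_L/12$ for all $a$. By (2), the probability that $d(\hat\nu_{a,l},\nu_{a,l})>c_l/3$ for some $(a,l)$ is at most $\sum_{l\le L+1}2^{l-L-3}\beta\le\beta/2$. This proves the first claim.

We prove the cost bound by backward induction on $t$. Null plans cost nothing. Write $p=2+\xi$ and $k=L+1-l$. Then

$$c_l^{-2}\Lambda^{pl}=(8D/\xi)^2\,\Lambda^{p(L+1)}\,\Lambda^{-\xi k/2}.$$

Since $\Lambda^p\le Cn^3$ and $\sum_{k\ge0}(k+1)^2e^{-2\xi k}\le C\xi^{-3}$,

$$\sum_{l=1}^{L+1}(k+1)^2\,c_l^{-2}\Lambda^{pl}\le C(n/\xi)^5\Lambda^{pL}.\tag{8}$$

By induction, one increment of level $l$ costs at most

$$3Q^{H-t}\Lambda^{pl}\log(4e/c_{l-1})\le C(k+1)(n/\xi)\,Q^{H-t}\Lambda^{pl}.$$

Since $n\le\log_2K$, the number of such increments for each action is at most $C(k+1)\log(2K)\log(e/\beta)\,c_l^{-2}$. Since $R\ge1$, the reward estimates take at most $CK\log(2K)\log(e/\beta)\Lambda^{2L}$ calls.

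Summing over $a$ and $l$ with (8), the total is at most

$$C(n/\xi)^6K\log(2K)\cdot Q^{H-t}\Lambda^{pL}\log(e/\beta).$$

This closes the induction when the constant in $Q$ is large enough. ∎

## C Proofs for Section 6

### C.1 Proof of Theorem 3

Let $u_t(s)$ be the expected value returned at $(t,s)$. Each $\hat z_a$ is an average of $m_t$ independent vectors in $[0,R]^n$, with mean $\bar z_a=\mathbb E[r+\gamma u_{t+1}(s')]$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,

$$\mathbb E\max_a\|\hat z_a-\bar z_a\|_\infty\le\eta_t:=R\sqrt{\frac{\log(2nK)}{2m_t}}\le\frac{\varepsilon}{2H\gamma^{t-1}}.$$

Put $e_{H+1}=0$ and $e_t=\eta_t+\gamma e_{t+1}$. We claim that from $(t,s)$, obedience gives player $i$ at least $u_{t,i}(s)-e_t$, and any deviation gives at most $u_{t,i}(s)+e_t$.

Assume the claim at step $t+1$. After joint action $a$, the two returns are at least $\bar z_{a,i}-\gamma e_{t+1}$ and at most $\bar z_{a,i}+\gamma e_{t+1}$, respectively. Replace $\bar z$ by $\hat z$, use that $x$ is a Nash equilibrium of $\hat z$, and take expectations. This gives the claim at step $t$.

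The gain from deviating is thus at most $2e_1\le\varepsilon$. The number of calls is at most $\sum_{t\le H}\prod_{k\le t}(Km_k)\le2\prod_{t\le H}(Km_t)$. ∎

### C.2 Proof of Theorem 4

The planner's future behaviour depends on the past only through its current plan $\pi$. Let $J_i(\pi)$ be the expected return of player $i$ from the current step, discounted to that step, when everyone obeys. Let $\bar J_i(\pi)$ be the supremum of this return over the deviations of player $i$. Define

$$\mathrm{err}(\pi)=\max_i\max\big\{v_i(\pi)-J_i(\pi),\ \bar J_i(\pi)-v_i(\pi)\big\}\in[0,R].$$

**Lemma 4.** *Let $\pi$ be a sound, non-null plan at $(t,s)$, of level $L\le\bar L-1$. Fix $a$, let $s'$ be a random successor of $(s,a)$, and let $\pi'=\mathrm{Renew}(\pi,a,s')$. Then*

$$\Big\|\mathbb Ev(\pi')-\sum_{l=1}^{L+1}\zeta_{a,l}\Big\|_\infty\le4R\bar L^2\alpha,\qquad\mathbb E\delta_{l^*}\le\frac{\delta_L}2+8R\bar L\alpha,\qquad\mathbb P[\pi'\text{ is unsound}]\le\bar L\alpha.$$

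*Proof.* **Exchangeability.** For each $j\le M_1$, imagine generating in advance a record that contains:

- the state $s^j$;
- all the plans $\pi_l^j$ and their audit results;
- one independent uniform variable for each stage, to be used in step (c).

These records are i.i.d., including the one for $j=1$. Let $\chi^j_l$ indicate that $j\le M_l$ is active at the end of stage $l$.

The constraints (4) define a compact convex set, so its closest point to $(1,\dots,1)$ is unique when the set is nonempty. Hence permuting the inputs of step (b) permutes $\phi$ in the same way. A permutation of $[M_l]$ also preserves $[M_{l'}]$ for every $l'\le l$. It follows that the pairs $(\chi^j_l,\Delta^j_l)$, $j\le M_l$, are exchangeable.

**Bad events.** At stage $l$, consider the following events.

1. The empirical measure of $(\Delta^j_l)_{j\le M_l}$ is at distance more than $c_l$ from $\nu_{a,l}$.
2. More than a fraction $c_l$ of the audits fail.
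3. We have $l\ge2$ and, at the end of stage $l-1$, the inactive fraction of $[M_l]$ exceeds that of $[M_{l-1}]$ by more than $c_l/2$.
4. The fraction of coins in step (c) that call for deactivation exceeds $\frac1{M_l}\sum_j(1-\phi_j)$ by more than $c_l$.

Each has probability at most $\alpha$. For the first event, the $\Delta_l^j$ are i.i.d. with law $\nu_{a,l}$, so (2) applies.

For the other three we use $M_l\ge2\log(1/\alpha)/c_l^2$ and Hoeffding's bound $e^{-2M\eta^2}$ for an upward deviation $\eta$ of an average of $M$ variables in $[0,1]$. This bound holds both for independent variables and for sampling without replacement [11].

- In the second event, the audits fail independently, each with probability at most $c_l/4+\alpha\le c_l/2$ by (A1).
- In the third, condition on the number of inactive indices in $[M_{l-1}]$. By exchangeability, the number in $[M_l]$ is hypergeometric.
- In the fourth, the coins are independent given $\phi$.

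The union $E$ of the bad events over all stages therefore has probability at most $4\bar L\alpha$.

**Feasibility.** Outside $E$, we show by induction that (4) is feasible at stage $l$, and that at most a fraction $Dc_l$ of $[M_l]$ is inactive at its end.

At the start of stage $l$, the inactive fraction of $[M_l]$ is $0$ if $l=1$. Otherwise it is at most $Dc_{l-1}+c_l/2\le c_l$, by (3). After the audits it is at most $2c_l$.

The empirical measure of the $Y^j$ is therefore within $2c_l$ of that of the $\Delta_l^j$. The latter is within $c_l$ of $\nu_{a,l}$, which is within $c_l$ of $\hat\nu_{a,l}$ because $\pi$ is sound. The total distance is at most $4c_l$.

Since $\zeta_{a,l}$ is a $4c_l$-centre of $\hat\nu_{a,l}$, Theorem 2 shows that (4) is feasible. After step (c), the inactive fraction is at most

$$2c_l+4(n+2)c_l+c_l=Dc_l.$$

**The three bounds.** An inactive index never becomes active again, and $v(\pi_0^1)=0$. Hence $v(\pi')=\sum_l\chi^1_l\Delta^1_l$. Exchangeability, followed by averaging over the coins of stage $l$, gives

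$$\mathbb E[\chi^1_l\Delta^1_l]=\mathbb E\Big[\frac1{M_l}\sum_j\chi^j_l\Delta^j_l\Big]=\mathbb E\Big[\frac1{M_l}\sum_j\phi_jY^j\Big]=\zeta_{a,l}\;\mathbb P[\text{(4) is feasible at stage }l].$$

The first bound follows from $\|\zeta_{a,l}\|_\infty\le R$ and $L+1\le\bar L$.

For $l\in[L+1]$, exchangeability also gives

$$\mathbb P[l^*=l-1]\le\mathbb P[\chi^1_l=0]\le Dc_l+\mathbb P[E].$$

Using (3), $\delta_{L+1}\le\delta_L/4$ and $\sum_{l\ge0}\delta_l\le2R$, we obtain

$$\mathbb E\delta_{l^*}\le\delta_{L+1}+\sum_{l=1}^{L+1}(Dc_l+4\bar L\alpha)\,\delta_{l-1}\le\frac{\delta_L}2+8R\bar L\alpha.$$

Finally, $\pi'$ is unsound only if one of the $L+1$ plans $\pi^1_l$ is unsound and passes its audit. Property (A2) gives the third bound. ∎

**Lemma 5.** *Put $\eta=13R\bar L^2\alpha$. Every sound plan at step $t$ of level $L\le L_1+t-1$ satisfies*

$$\mathrm{err}(\pi)\le\delta_L+(H+1-t)\eta.$$

*Proof.* We use backward induction on $t$. At $t=H+1$ the error is zero, and for $L=0$ it is at most $R=\delta_0$. So let $t\le H$ and $L\ge1$.

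Suppose the joint action $a$ is played, whether or not a player has deviated. Given the past, the next state is a fresh successor of $(s,a)$, so Lemma 4 applies. At $t=H$ we run Renew only for the analysis. The induction hypothesis gives

$$\mathbb E\,\mathrm{err}(\pi')\le\mathbb E\delta_{l^*}+(H-t)\eta+R\,\mathbb P[\pi'\text{ is unsound}]\le\frac{\delta_L}2+(H-t)\eta+9R\bar L\alpha.$$

Write $\tilde z_a=\hat r_a+\gamma\sum_l\zeta_{a,l}$. Soundness and Lemma 4 give

$$\big\|\bar r_a+\gamma\,\mathbb Ev(\pi')-\tilde z_a\big\|_\infty\le\frac{\delta_L}4+4R\bar L^2\alpha.$$

With $b=\frac34\delta_L+(H+1-t)\eta$, it follows that

$$\bar r_{a,i}+\gamma\,\mathbb EJ_i(\pi')\ge\tilde z_{a,i}-b,\qquad\bar r_{a,i}+\gamma\,\mathbb E\bar J_i(\pi')\le\tilde z_{a,i}+b.$$

Both left sides lie in $[0,R]$. The inequalities therefore remain true with the clipped vector $z_a$ in place of $\tilde z_a$.

Averaging the first inequality over $a\sim x$ gives $J_i(\pi)\ge v_i(\pi)-b$. Since $x$ is a $\delta_L/4$-Nash equilibrium of $(z_a)$, the second gives

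$$\bar J_i(\pi)\le\max_{a_i}\sum_{a_{-i}}x_{-i}(a_{-i})\,z_{(a_i,a_{-i}),i}+b\le v_i(\pi)+\frac{\delta_L}4+b.\qquad∎$$

**Equilibrium.** The initial plan is sound with probability at least $1-\alpha$. By Lemma 5, the expected gain from any unilateral deviation is at most

$$2(\delta_{L_1}+H\eta)+R\alpha\le\frac\varepsilon2+27RH\bar L^2\alpha\le\varepsilon.$$

**Cost.** Write $p=2+\xi$, and enlarge the constant in $Q$ if necessary so that $Q\ge\Lambda^p$. By Lemma 1, the initial plan costs at most $Q^H\Lambda^{pL_1}\log(e/\alpha)$.

Consider Renew on a plan of level $L$ at step $t$. Stage $l$ involves $M_l\le Cn\log(e/\alpha)\,c_l^{-2}$ indices. Since $\alpha\le c_l/4$, the state, plan and audit of each index together cost at most $3Q^{H-t}\Lambda^{pl}\log(e/\alpha)$. By (8) and $L\le L_1+t-1$, the total is at most

$$CQ^{H+1-t}\Lambda^{pL}\log^2(e/\alpha)\le CQ^H\Lambda^{pL_1}\log^2(e/\alpha).$$

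Since $R\le H$, we have $\Lambda^{L_1}\le4\Lambda H/\varepsilon$ and $\log(e/\alpha)\le C(nH/\xi)\log(e/\varepsilon)$. The cost of any step is therefore at most

$$CQ^H(nH/\xi)^5\,\varepsilon^{-2-\xi}\log^2(e/\varepsilon).$$

Substituting $Q$ and using $H^5\le C^H$ proves the theorem. ∎

### C.3 Proof of Corollary 2

All the lower bounds are in Corollary 1.

For (i), apply Theorem 3, and apply Theorem 4 with $\xi=1/\log(e/\varepsilon)$, for which $\varepsilon^{-\xi}\le e$.

For (ii), apply Fact 1, so that $H=\log(1/\varepsilon)/\log(1/\gamma)+O(1)$. In Theorem 3 we then have, uniformly over $t\le H$,

$$\log(Km_t)\le2\log\tfrac1\varepsilon-2t\log\tfrac1\gamma+O\big(\log\log\tfrac1\varepsilon\big).$$

Summing over $t$ gives $(1+o(1))\log^2(1/\varepsilon)/\log(1/\gamma)$.

Theorem 4 with $\xi=1$, together with $n\le\log_2K$, gives

$$\log N^*(\varepsilon)\le3\log\tfrac1\varepsilon+H\,(\log K+C\log\log K)+O\big(\log\log\tfrac1\varepsilon\big).$$

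Dividing by $\log(1/\varepsilon)$ completes the proof. ∎
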